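# Periodic Controllers for Perturbed Observation Team Games and Decentralised POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralised partially observable MDPs (Dec–POMDPs) model teams whose members act on private information. Over an unbounded horizon, no algorithm can approximate their values. In this paper we study teams whose only obstacle is sensor noise: each agent privately reads the state and its partners' actions, and each reading is wrong with probability $\varepsilon$. We assume no mixing and no information sharing, and mistakes may be irreversible. We prove that the best long–run reward a team can sustain without ever violating a constraint is approached by repeating one finite plan, and is therefore computable. This holds for any number of agents and any $0<\varepsilon<1/2$, but fails for equally accurate sensors that lack full support. We then compute finite controllers that are within $O(\varepsilon)$ of optimal from any given start, for all long horizons at once. The error term vanishes if the game is communicating or can be paused. We show that it cannot be removed in general.

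## 1 Introduction

Teams of robots, vehicles and sensors are often deployed for long periods, and must coordinate using unreliable readings of their surroundings and of one another. Chapman, Williamson and Jennings [5] isolated this difficulty in their model of *perturbed observations*. For sequential problems they proposed an algorithm that combines a noise filter with bounded lookahead, and left its analysis open.

Their proposal raises a question that comes before the analysis of any particular algorithm. When noise is the only source of partial observability, is bounded memory enough for a team to do well indefinitely, and can a good controller be computed at all?

The difficulty lies in irreversible mistakes. An obvious approach is to follow a finite plan, estimate the state, and plan again. However, the agents' estimates disagree with some fixed probability at each restart, so if disagreement can cause a collision, one eventually occurs. An optimal team avoids this by carrying commitments forward in its private memories, and these could conceivably grow without bound.

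Our first contribution is to identify what a noisy team can achieve. We define the *sustainable gain* of a region of the game, and show that these gains give an upper bound $v^*$ on the long–run value. The bound can lie far below the noiseless value for every $\varepsilon>0$.

Our second and main contribution is to prove that every sustainable gain is approached by a *periodic* policy, in which the agents erase their memories at fixed intervals. The construction uses a finite plan, a filter, and *fictitious observations*, which the agents substitute for real ones in order to end each plan on an agreed sequence of actions. It follows that $v^*$ is computable.

Our third contribution is to compute finite controllers that earn $v^*-O(\varepsilon)$ from any given start. If the game is communicating or can be paused, they approach $v^*$ itself at every noise level. We also show that neither the error term nor either of our two assumptions on the sensors can be dropped.

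**Related work:** Finite–horizon Dec–POMDPs are NEXP–complete [4]. Finite controllers are nearly optimal for a fixed discount factor [3], but the bound on their size diverges as it tends to one. Other positive results rely on independent transitions [16] or information sharing [14]. Even deciding whether a team can stay safe forever is impossible in general [17, 20].

For a single agent, the long–run value exists [18] and finite controllers approach it [7], but it cannot be approximated by an algorithm [15]. Recent work restores approximability for revealing POMDPs [1], under a Doeblin condition [6], and for reachability in posterior–deterministic POMDPs [10]. These are the closest results to ours, and all of them work with a single belief state, which a team does not have. Our identifiability assumption is the observability condition used for finite horizons in [12]. To our knowledge, no long–run finite–memory or computability theorem was known for noisy teams with arbitrary coupled dynamics.

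Several of our tools are borrowed. Invariant measures were applied to long–run POMDPs in [21]. Lemma 2 is a standard argument from finite semigroup theory, related to the magic words of symbolic dynamics [13] and to the monoids of [11]. The obstacle in Example 1 is that of Rubinstein's electronic mail game [19].

**Paper structure:** Section 2 fixes notation. Section 3 introduces the noise model and proves the upper bound. Section 4 constructs periodic controllers. Section 5 treats arbitrary starting states and gives the impossibility results. Section 6 concludes.

## 2 Preliminaries

This section describes Dec–POMDPs, the algebra of action sequences, and two facts about fully observed MDPs.

### 2.1 Dec–POMDPs and Controllers

A Dec–POMDP has agents $i=1,\dots,n$, a finite state set $S$, and finite joint action and observation sets $A=\times_iA_i$ and $O=\times_iO_i$. When $a$ is played in $s$, the team earns $r(s,a)\in[0,1]$, the state moves to $s'$ with probability $T(s'|s,a)$, and $o$ is drawn with probability $Z(o|a,s')$. Agent $i$ sees only $o_i$. The starting state is known. We write $\kappa$ for the least positive value of $T(s'|s,a)Z(o|a,s')$. In statements about algorithms, all data are rational.

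A *policy* $\pi=(\pi_i)$ consists of maps $\pi_i:O_i^*\to A_i$, and a *plan* is a policy of fixed finite length. After an observation history $h$, the *continuation* $\pi^h$ is given by $\pi_i^{h_i}(h_i')=\pi_i(h_ih_i')$. The pairs
$$x_t=(s_t,\pi^{h_t})$$
form a Markov chain on the space $X$ of state–policy pairs. This space is compact and metrisable in the product topology, and the transition operator preserves continuity.

Let $J_H(s,\pi)$ be the expected total reward over $H$ steps, and put
$$v_H(s)=\max_\pi J_H(s,\pi)/H.$$
Randomisation, even if shared, only mixes policies and does not raise $v_H$.

A *finite controller* is a policy in which each agent is a finite automaton. Its *gain* $\lim_H J_H/H$ exists and can be computed by linear algebra. A policy is *periodic* if it repeats one plan forever, with all histories erased between repetitions.

### 2.2 Words and Patterns

A *word* is a finite sequence of joint actions. Feeding a policy any sequence of joint observations makes it produce a word, and we call these the *words of* $\pi$. Each agent reacts only to its own observations, so the words of $\pi$ of a given length form a *product set*. That is, taking each agent's component from a different word of $\pi$ gives another word of $\pi$.

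A *constraint* is a set $D\subseteq S\times A$ of permitted pairs. A policy is *safe* from $s$, for a given number of steps or forever, if it uses only permitted pairs with probability one.

To track violations, we add an absorbing state $\dagger$. Let $T_a$ be the stochastic matrix on $S\cup\{\dagger\}$ whose row $s$ is $T(\cdot|s,a)$ if $(s,a)\in D$, and the unit mass at $\dagger$ otherwise. For a word $w$, let $T_w$ be the corresponding product. The *pattern* $[w]$ is the Boolean matrix that records the positive entries of $T_w$.

The patterns of all words form a finite monoid $\mathcal M$. For a set of states $B$ and $m\in\mathcal M$, we write $Bm$ for the set reachable from $B$ under $m$. If play starts in $B$ and produces $w$, then it ends in $B[w]$, even when $w$ was chosen adaptively.

### 2.3 End Components

An *end component* is a nonempty set $D_C$ of state–action pairs whose transitions stay within its set of states $C$ and connect $C$ strongly. Maximal end components have disjoint sets of states. We use two standard facts about finite MDPs [2, 9].

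**(E1)** There is a constant $K$ such that, under every policy, the expected number of steps that use a pair outside all maximal end components is at most $K$.

**(E2)** Suppose a controller sees the state, chooses actions, and may stop to collect $\phi(s)\ge0$. Then some stationary deterministic rule is optimal and stops almost surely.

We write $\tau$ for the largest expected duration of a stationary deterministic rule that stops almost surely. There are finitely many such rules, so $\tau$ is finite. It depends only on $T$.

## 3 Team Games with Perturbed Observations

In this section we define the noise model and bound what a team can earn under it.

**Definition 1** *Let $0<\varepsilon<1/2$. A team game with perturbed observations is a Dec–POMDP in which each agent reads the new state and each partner's last action. Every reading is, independently, correct with probability $1-\varepsilon$, and otherwise uniform over the remaining values, if there are any.*

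This is the noise of [5]. Their sequential model has deterministic transitions and no state reading, so from a known start an open–loop policy is optimal. We allow random transitions and give the agents a noisy reading of the state.

Most of our arguments use only two properties of Definition 1.

**(F) Full support.** Every $Z(o|a,s')$ is positive.

**(I) Identifiability.** For each $i$ and $a$, the marginal distributions $Z_i(\cdot|a,s')$, $s'\in S$, are linearly independent.

Property (F) has a consequence that we use repeatedly. Take any observation history of length $t$, and any state path that is possible under the word it produces. The two occur together with probability at least $\kappa^t$. In particular, $\pi$ is safe from $s$ exactly when none of its words can lead $s$ to $\dagger$.

**Definition 2** *Given a constraint $D$, let $U_H$ be the maximum of $J_H(s,\pi)$ over all $s$ and all $\pi$ that are safe from $s$ for $H$ steps, with $U_H=-\infty$ if there are none. The sustainable gain of $D$ is $g=\lim_H U_H/H$.*

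Conditioning on $x_H$ gives $U_{H+H'}\le U_H+U_{H'}$. Hence the limit exists and equals $\inf_HU_H/H$. It lies in $[0,1]$ unless some $U_H$ is $-\infty$.

Let $g_C$ be the sustainable gain of the maximal end component $D_C$. Put $\phi(s)=\max(g_C,0)$ for $s\in C$, and $\phi(s)=0$ if $s$ lies in no end component. We define $v^*(s)$ to be the value of the stopping problem (E2) with this payoff.

**Theorem 1** *For every state $s$, $\limsup_Hv_H(s)\le v^*(s)$.*

**Proof:** Fix $\delta>0$. Choose $W$ so that $U_W\le W(\max(g_C,0)+\delta)$ for every maximal end component. Take any policy and cut time into blocks of length $W$.

Call the block starting at $t$ *regular* if $s_t$ lies in some $C$ and $x_t$ is safe for $D_C$ for $W$ steps. Given $x_t$, a regular block earns at most $W(\phi(s_t)+\delta)$ in expectation. Any other block uses a pair outside all maximal end components with conditional probability at least $\kappa^W$. By (E1), the expected number of such blocks is at most $K\kappa^{-W}$.

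A controller that sees the state can imitate the team and stop at time $t$, so $\mathbb E\,\phi(s_t)\le v^*(s)$. Therefore
$$J_H\le H(v^*(s)+\delta)+W(K\kappa^{-W}+1).\qquad\square$$

**Example 1** *A target moves among the sectors of $n$ unmanned aerial vehicles, choosing a sector uniformly at each step. Each vehicle flies above the target or holds back. The team earns 1 if the owner of the target's sector is the only vehicle above it. If two vehicles fly above it they collide, and the team earns 0 forever.*

*Without noise the value is 1. A central controller with one noisy sensor earns $1-\varepsilon$ per step. However, the joint actions that a decentralised policy can produce at a given time form a product set. By (F), a safe policy must therefore fix in advance the one vehicle that may fly above at that time. Hence $v^*=1/n$, and the long–run value is $1/n$ for every noise level.*

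Thus the noiseless game is no guide to the noisy one, however accurate the sensors are. We have to understand the sustainable gain itself.

## 4 Periodic Controllers

Throughout this section we assume (F) and (I), and fix a constraint $D$. Sections 4.1–4.3 also assume that $g>-\infty$.

We first find a word that can serve as a meeting point for the agents. We then show how they can steer towards it cheaply, and how they can repair the resulting drift in the state. The last part assembles these pieces.

### 4.1 A Marker Word

**Lemma 1** *The chain $(x_t)$ has an ergodic invariant distribution $\mu$ with mean reward at least $g$, such that $\mu$–almost every point is safe forever.*

**Proof:** For each $H$, start the chain at a pair attaining $U_H$, and average the laws of $x_0,\dots,x_{H-1}$. Any weak limit point of these averages is invariant. The current state and action are locally constant on $X$, so the limit has mean reward $g$ and gives no mass to forbidden pairs.

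The invariant distributions that give no mass to forbidden pairs form a closed face of the compact convex set of all invariant distributions. Mean reward is maximised on this face at an extreme point $\mu$, which is ergodic. By invariance, a forbidden pair has probability zero at every time. □

Let $\mathcal L$ be the set of nonempty words that occur with positive probability in the stationary process. By (F), a policy plays each of its words with positive probability. Hence the set
$$G=\{(s,\pi):\ \pi\text{ is safe forever from }s,\text{ and all its nonempty words lie in }\mathcal L\}$$
has $\mu(G)=1$.

**Lemma 2** *There is a word $u\in\mathcal L$ whose pattern $e=[u]$ satisfies $e^2=e$, with the following property. Let $\Gamma$ be the group of invertible elements of the monoid $e\mathcal Me$, whose identity is $e$. Then $[uwu]\in\Gamma$ whenever $uwu\in\mathcal L$.*

**Proof:** Choose $w^\circ\in\mathcal L$ to minimise the size of the ideal $\mathcal M[w^\circ]\mathcal M$. By ergodicity, some infinite play contains $w^\circ$ infinitely often and has all its segments in $\mathcal L$. Let $t_1<t_2<\cdots$ be starting times of disjoint occurrences. Colour each pair $j<k$ by the pattern of the segment $[t_j,t_k)$.

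Ramsey's theorem gives a monochromatic triangle, and its colour $e$ satisfies $e^2=e$. Let $u$ be one of its segments, so that $u$ begins with $w^\circ$.

Suppose $uwu\in\mathcal L$ and put $m=[uwu]$. Then
$$\mathcal Mm\mathcal M\subseteq\mathcal Me\mathcal M\subseteq\mathcal M[w^\circ]\mathcal M,$$
and minimality makes these ideals equal. So $e=m'mm''$ for some $m',m''\in\mathcal M$. Since $m=eme$, this gives $e=(em'e)\,m\,(em''e)$. In a finite monoid, every factor of the identity is invertible. Thus $m\in\Gamma$. □

We call $u$ the *marker*, and write $\ell$ for its length. We call the recurrent classes of $T_u$, other than $\{\dagger\}$, the *phases*.

**Lemma 3** *The group $\Gamma$ permutes the phases. If $s$ lies in a phase $B$, then $\{s\}e=B$. For any $s$, the set $\{s\}e$ contains $\dagger$ or contains a phase.*

**Proof:** As $e^k=e$ for all $k\ge1$, the set $\{s\}e$ consists of all states that $T_u$ can reach from $s$ in one or more steps. This proves the last two claims. It also shows that the recurrent classes are exactly the minimal nonempty sets satisfying $Be=B$.

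The group $\Gamma$ acts on the nonempty sets satisfying $Be=B$ by bijections that preserve inclusion. It therefore permutes the minimal ones, and it fixes $\{\dagger\}$. □

Consequently, a word with pattern $\gamma\in\Gamma$ is safe from every phase $B$, and surely moves the state into $B\gamma$.

### 4.2 Steering with Fictitious Observations

Each agent must finish its plan with its own component $u_i$ of the marker, at an agreed time and whatever it has observed. The next lemma shows that this costs almost nothing.

**Lemma 4** *For every $\delta>0$ there is an $L$ such that, for infinitely many $M$, there are a phase $B_0$ and a plan of length $M+2\ell$ with these properties:*

1. *every complete word of the plan has its pattern in $\Gamma$;*
2. *from every state of $B_0$, the plan has expected reward at least $(M-L)(g-\delta)$.*

**Proof:** Let $E_k^i$ be the set of individual policies $\pi_i$ that have some word of length $k+\ell$ ending in $u_i$. For $k\ge1$,
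$$\pi_i\in E_k^i\iff \pi_i^{o_i}\in E_{k-1}^i\ \text{ for some }o_i\in O_i.\tag{1}$$
Put $E_k=S\times E_k^1\times\cdots\times E_k^n$ and $p_k=\mu(E_k)$. By (1), for $L<M$,
$$x_{M-L}\in E_L\ \Longrightarrow\ x_t\in E_{M-t}\ \text{ for all }0\le t\le M-L.\tag{2}$$
Stationarity now shows that $p_k$ is nondecreasing. Let $p_\infty$ be its limit.

Define
$$f_1(x)=\mathbf 1_{E_M}(x)\,\mathbb P_x(x_{M-L}\notin E_L),\qquad f_2(x)=\Big(g-\frac{J_{M-L}(x)}{M-L}\Big)^+.$$
The first is the probability that the marker, though initially attainable at time $M$, has ceased to be so by time $M-L$. By (2),
$$\int f_1\,d\mu=p_M-p_L\le p_\infty-p_L.$$
For fixed $L$, the mean ergodic theorem gives $\int f_2\,d\mu\to0$ as $M\to\infty$.

*Choosing the policy.* Let $q>0$ be the stationary probability that play begins with $u$. Let $Y_M\subseteq X$ be the set of pairs whose policy has a word $uwu$ with $|w|=M$. By ergodicity, the probability that $u$ occurs at both times $0$ and $\ell+M$ has Cesàro limit $q^2$. Hence $\mu(Y_M)\ge q^2/2$ for infinitely many $M$.

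Fix $L$ with $p_\infty-p_L<\delta\kappa^\ell q^2/4$. For all sufficiently large such $M$, invariance gives
$$\int\mathbb E_x\big[(f_1+f_2)(x_\ell)\big]\,d\mu(x)<\delta\kappa^\ell q^2/2\le\delta\kappa^\ell\mu(Y_M\cap G).$$
So some $x=(s,\pi')\in Y_M\cap G$ has $\mathbb E_x[(f_1+f_2)(x_\ell)]<\delta\kappa^\ell$.

Take a history along which $\pi'$ produces $uwu$ with $|w|=M$. Let $h$ be its first $\ell$ observations, and put $\pi=(\pi')^h$. Then $\pi_i\in E_M^i$ for all $i$.

Since $x$ is safe, $\{s\}e$ does not contain $\dagger$, so it contains a phase $B_0$. By (F), each pair $(s',\pi)$ with $s'\in B_0$ is reached from $x$ in $\ell$ steps with probability at least $\kappa^\ell$. Therefore
$$(f_1+f_2)(s',\pi)<\delta\qquad\text{for all }s'\in B_0.\tag{3}$$

*The plan.* The agents first play $u$. For the next $M$ steps, agent $i$ runs $\pi_i$ on a fictitious history, which is initially empty. It appends its $t$th real observation if the resulting continuation lies in $E_{M-t}^i$. Otherwise it appends an observation for which this does hold, and (1) guarantees that one exists. Finally, the agents play $u$ again.

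After the $M$ middle steps, each agent's continuation lies in $E_0^i$ and so can produce $u_i$. By the product property, the whole word played is a word of $\pi'$, of the form $uwu$. It lies in $\mathcal L$ because $x\in G$. Lemma 2 gives the first property.

If play starts in $B_0$, then the opening marker leaves it at some $s'\in B_0$. Couple the middle steps with the unmodified play from $(s',\pi)$. By (2), none of the first $M-L$ observations is replaced unless the unmodified play has $x_{M-L}\notin E_L$. The expected reward is therefore at least
$$J_{M-L}(s',\pi)-(M-L)f_1(s',\pi).$$
By (3), this is at least $(M-L)(g-\delta)$. □

### 4.3 Filtering and Repairing the Phase

The plan of Lemma 4 ends in some phase, but not necessarily in $B_0$. The agents cannot safely base a joint correction on their estimates of this phase, because the estimates may differ. We show that one agent at a time can do all the correcting that is needed.

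A *switch* is a pair of words of equal length that differ only in the actions of one agent, its *owner*, and whose patterns are $e$ and some $\nu\in\Gamma$. The owner can choose between the two words without telling anyone. Let $\Delta$ be the subgroup of $\Gamma$ generated by all such $\nu$. Since $\Gamma$ is finite, every element of $\Delta$ is a product of these generators.

**Lemma 5** *There is a constant $c$ with the following property. If all complete words of a plan have patterns in $\Gamma$, then appending a suitable fixed word of length at most $c$ puts all their patterns in $\Delta$.*

**Proof:** Choose a word representing each element of $\Gamma$, and let $c$ bound their lengths. Fix a complete word $w^0$ of the plan, and let $w$ be any other. Let $w^j$ take the components of agents $1,\dots,j$ from $w$, and the rest from $w^0$. By the product property, $w^j$ is a word of the plan, so $\gamma_j=[w^j]\in\Gamma$.

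Appending a word with pattern $\gamma_{j-1}^{-1}$ to both $w^{j-1}$ and $w^j$ gives a switch. Hence $\gamma_j\gamma_{j-1}^{-1}\in\Delta$, and
$$[w]\gamma_0^{-1}=(\gamma_n\gamma_{n-1}^{-1})\cdots(\gamma_1\gamma_0^{-1})\in\Delta.$$
It therefore suffices to append the word representing $\gamma_0^{-1}$. □

**Lemma 6** *For every phase $B_0$ and every $\delta>0$, there is a plan whose complete words all have patterns in $\Delta$, and which ends in $B_0$ with probability at least $1-\delta$ from every state of every phase $B_0\gamma$ with $\gamma\in\Delta$.*

**Proof:** We first describe the filter. Suppose the team plays $u$ a total of $k$ times, starting in a phase $B$. The states at the ends of the copies form an irreducible Markov chain on $B$. Let $\rho_B$ be its stationary distribution, and let $a$ be the last action of $u$. As $k\to\infty$, the empirical distribution of agent $i$'s observations at these times converges to
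$$\sum_{s\in B}\rho_B(s)\,Z_i(\cdot|a,s).$$
Phases are disjoint, so by (I) these limits differ between phases. By choosing the nearest limit, each agent identifies $B$ with an error probability that tends to zero, uniformly over the finitely many starting states.

Now fix one switch for each generator of $\Delta$. The *distance* of a phase $B_0\gamma$ is the least number of generators needed to carry it to $B_0$. It is less than $|S|$.

The plan passes through the list of switches $|S|$ times. Before each switch, the team plays $u^k$ and the owner estimates the phase. The owner chooses $\nu$ if this would reduce the distance of the estimated phase, and chooses $e$ otherwise.

Whatever the estimates are, the resulting pattern lies in $\Delta$. If they are all correct, each pass reduces the distance until it is zero. The number of estimates does not depend on $k$, so for large $k$ they are all correct with probability at least $1-\delta$. □

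### 4.4 Near–Optimality of Periodic Controllers

**Theorem 2** *Consider a Dec–POMDP satisfying (F) and (I), with any number of agents, and any constraint with sustainable gain $g$. If $g>-\infty$, then for every $\delta>0$ there are a state $s$ and a periodic policy that is safe forever from $s$ and has gain at least $g-\delta$.*

*Moreover, an algorithm either reports correctly that $g=-\infty$, or returns such a state and policy. In particular, $g$ is computable to any precision.*

**Proof:** Fix $\eta>0$, and apply Lemmas 4 and 6 with tolerance $\eta$. One period consists of the plan of Lemma 4, then the word of Lemma 5, then the plan of Lemma 6. There are finitely many phases, so its length is at most $M+c'$, where $c'$ does not depend on $M$.

Start anywhere in $B_0$. Every complete word of a period has its pattern in $\Delta$. By Lemma 3, play is safe, and every period begins in a phase $B_0\gamma$ with $\gamma\in\Delta$. The same is true of each repair, so every period begins in $B_0$ with probability at least $1-\eta$, regardless of earlier filtering errors. The gain is thus at least
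$$(1-\eta)(g-\eta)^+\,\frac{M-L}{M+c'}.$$
Taking $\eta$ small and then $M$ large proves the first claim.

For the algorithm, take $H=1,2,\dots$ and compute $U_H$ by exhaustive search. If $U_H=-\infty$, report this. Otherwise, list all starting states and all periodic policies of period at most $H$. Each pair defines a finite Markov chain, so we can test its safety and compute its gain. Stop when a safe pair has gain at least $U_H/H-\delta$.

Every safe gain is at most $g$, and $g\le U_H/H$, so the output is correct. The search terminates by the first claim, because $U_H/H\to g$. □

## 5 Sequential Decision–Making from a Given Start

Theorem 2 lets the team choose where to begin. In this section we fix the start, and then show what limits our results.

### 5.1 Computing a Near–Optimal Controller

**Theorem 3** *Given a team game with perturbed observations, a start $s$ and $\delta>0$, one can compute $v^*(s)$ to within $\delta$, together with a finite controller whose gain $\hat v$ satisfies*
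$$v^*(s)-n\varepsilon\tau-\delta\ \le\ \hat v\ \le\ \liminf_Hv_H(s)\ \le\ \limsup_Hv_H(s)\ \le\ v^*(s).$$

**Proof:** For each maximal end component with $g_C>-\infty$, Theorem 2 computes a state $s_C\in C$ and a periodic policy with gain $\hat g_C\in[g_C-\delta,g_C]$. Solve the stopping problem that pays $\hat g_C$ at each $s_C$ and 0 elsewhere. A controller that sees the state can reach $s_C$ almost surely from anywhere in $C$. The value of this problem therefore lies in $[v^*(s)-\delta,v^*(s)]$.

Take an optimal rule as in (E2). Each agent applies it to its own state reading, and plays its own component of the prescribed action. If the rule stops at $s_C$, the agent begins the periodic policy for $C$. If it stops elsewhere, the agent plays a fixed action forever.

The rule runs for at most $\tau$ steps in expectation, so the probability that some agent misreads a state by the time it stops is at most $n\varepsilon\tau$. This proves the first inequality. The last is Theorem 1, and the others are immediate. □

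A normalised discounted reward is an average of the quantities $J_H/H$, with weights that move to infinity as the discount factor tends to one. The same controller therefore has the same guarantee in that limit. It is also an $(n\varepsilon\tau+\delta)$–Nash equilibrium of the long–run game, even against deviations with unbounded memory.

The error term comes only from the journey to $s_C$, and in two standard cases it disappears. A game is *communicating* if every state can be reached from every other, with positive probability, under some word. It *can be paused* if some joint action leaves every state unchanged.

**Corollary 1** *Suppose (F) and (I) hold, and the game is communicating or can be paused. Then $v_H(s)\to v^*(s)$ for every $s$. This limit is computable, and finite controllers approach it.*

**Proof:** The computation of $v^*$ above used only (F) and (I), so it remains to construct the controllers.

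If the game can be paused, truncate the rule of Theorem 3 at a time by which it has stopped with probability at least $1-\delta$. Insert $k$ pauses after each of its steps. By (I), for large $k$ all agents identify all the visited states with probability at least $1-\delta$.

If the game is communicating, then $S\times A$ is its only maximal end component, and $v^*=g$. Take $u$, $B_0$ and the periodic policy from the proof of Theorem 2. For each phase $B\ne B_0$, fix a word $w_B$ that can lead some state of $B$ into $B_0$.

In one *trial*, the team plays $u^k$ and every agent estimates the phase. An agent begins the periodic policy if its estimate is $B_0$, and otherwise plays its part of $w_B$ for the estimated $B$. As $k\to\infty$, with probability tending to one, the state enters a phase within the first $\sqrt k$ copies of $u$ and all agents name that phase correctly.

By Lemma 3, the last copy of $u$ gives every state of that phase a probability bounded below independently of $k$. With correct estimates, each unsuccessful trial therefore moves the state to $B_0$ with probability bounded below. Fixing a large number of trials, and then a large $k$, makes the agents begin the periodic policy together in $B_0$ with probability at least $1-\delta$.

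In both cases the initial stage has bounded length, so the controller is finite. □

### 5.2 Limits of the Guarantees

We first show that the error term in Theorem 3 cannot be removed, or replaced by one that vanishes with $\varepsilon$ uniformly over games.

We use the following result [15], which builds on [8]. For each fixed $0<\eta<1/2$, no algorithm distinguishes probabilistic automata that accept some word with probability greater than $1-\eta$ from those that accept every word with probability at most $\eta$. As in [8], our reduction compares two rare events by repeating an experiment.

**Theorem 4** *Fix any rational $0<\varepsilon<1/2$. Even for one agent with perturbed observations, no algorithm distinguishes games in which a finite controller has gain at least $0.9$ from games in which $v_H\le0.1$ for all $H$.*

**Proof:** Put $\theta=1/20$ and $\eta=\theta^2$. Take an automaton with state set $Q$, and write $\mathrm{rej}(w)$ for the probability that it rejects $w$. The game has states $Q$, *start*, *decoy*, *idle*, *win* and *lose*. The last two are absorbing. The reward is 1 at *win* and 0 elsewhere. Define $\Lambda$ and $\alpha$ by
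$$\Lambda=\frac{(1-\varepsilon)(|S|-1)}{\varepsilon},\qquad\frac{\alpha}{1-\alpha}=\frac{\theta}{\Lambda}.$$

From *start*, every action leads to *decoy* with probability $\alpha$, and otherwise to the automaton's initial state. In the other non–absorbing states the actions are as follows.

- A letter moves $Q$ as in the automaton and fixes *idle*. It keeps *decoy* with probability $1/\Lambda$, and otherwise sends it to *idle*.
- *Commit* sends *decoy* to *win*, rejecting states to *lose*, and the remaining states to *start*.
- *Restart* leads to *start*.

Consider one attempt, beginning at *start*, and fix all earlier readings. Suppose the agent commits after the $m+1$ readings $y$, having played a word $w$ of $m$ letters. Let $\lambda(y)$ be the probability of $y$ when the state is *decoy* throughout. The probability of reading $y$ and winning is $\alpha\Lambda^{-m}\lambda(y)$.

Every reading is at least $1/\Lambda$ times as likely in a state of $Q$ as in *decoy*, with equality for the reading *decoy*. The probability of reading $y$ and losing is therefore at least
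$$(1-\alpha)\,\mathrm{rej}(w)\,\Lambda^{-m-1}\lambda(y)=\frac{\mathrm{rej}(w)}{\theta}\cdot\alpha\Lambda^{-m}\lambda(y),$$
with equality if all the readings are *decoy*.

If $\mathrm{rej}(w)\ge1-\theta^2$ for all $w$, then summing over readings and attempts bounds the probability of ever winning by $\theta/(1-\theta^2)<0.1$.

If instead $\mathrm{rej}(w)<\theta^2$ for some $w$, the agent plays $w$ in every attempt. It commits if all its readings were *decoy*, and restarts otherwise. It eventually wins with probability at least $1/(1+\the\theta)$, that is, at least $20/21>0.9$. □

Next we show that Theorem 2 needs both assumptions on the sensors.

**Proposition 1** *(a) Without (F), it is undecidable whether $g=1$ or $g=-\infty$, even if each agent is told the state with probability $1-\varepsilon$ at every step, so that (I) holds. (b) Without (I), there is a two–agent game satisfying (F) in which $g\ge0.95$ but every periodic policy has gain at most $0.89$.*

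**Proof:** (a) It is undecidable whether agents who each see a fixed function of the state of a finite game can surely avoid a given set of states [17, 20]. Take such a game, let the environment move uniformly at random, and make all rewards 1. At each step, reset the game with probability $1/2$, and announce every reset. Independently, also tell each agent the state with probability $1-\varepsilon$.

A winning strategy, restarted at each reset, gives $g=1$. Conversely, if $g>-\infty$, compactness gives a policy that is safe forever from some state. Take its continuation after one reset, and restrict it to histories with no further resets or revelations. This is a winning strategy in the original game.

(b) The state consists of a fresh uniform bit $z$ and a register bit $c$, and there is no constraint. The agents read $z$ and each other's actions with noise $\varepsilon$, but get no reading of $c$. Agent 1 plays a bit $b^1$ and a guess at $c$. Agent 2 plays a bit $b^2$ and one of $R$ messages. The reward is 1 if $b^1=b^2=z$ and the guess is right, and 0 otherwise. Then $b^1b^2$ is added to $c$ modulo 2.

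For the lower bound, both agents copy their readings of $z$. Agent 2's message is a shared uniformly random function of its whole sequence of bits so far. Agent 1 finds the sequence whose messages best match its readings, and computes $c$ from it.

At most $2^k$ candidates first differ from the truth $k$ steps ago. Such a candidate can do as well as the truth only if at least half of the last $k$ readings are wrong, or at least half match its messages. A union bound gives a decoding error probability of at most
$$\sum_{k\ge1}4^k\big(\varepsilon^{k/2}+R^{-k/2}\big).$$
Hence $g\ge0.95$ for small $\varepsilon$ and large $R$.

Now take a policy of period $P$. After the first period, the increments of $c$ over successive periods are independent and identically distributed. If the increment is not constant, then $c$ at the start of a period tends to a uniform bit, independent of that period's actions. The gain is then at most $1/2$.

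If the increment is constant, then by (F) the inner product modulo 2 is constant on $V_1\times V_2$, where $V_i\subseteq\{0,1\}^P$ is the set of bit sequences that agent $i$ can play. The Hadamard matrix has norm $2^{P/2}$, which forces $|V_1||V_2|\le2^P$. One agent's sequence therefore carries at most $P/2$ bits of information about the $P$ values of $z$. By Fano's inequality, its average error rate has binary entropy at least $1/2$, and so exceeds $0.11$. □

## 6 Conclusions

We have shown that sensor noise, although it can sharply reduce what a team earns, also limits how complicated the team's long–run behaviour needs to be. Any sustainable gain is approached by repeating one finite plan, with no mixing assumption and no shared information. This makes the long–run value of a team game with perturbed observations computable up to $O(\varepsilon)$, and to any precision if the game is communicating or can be paused. No algorithm removes the error term in general.

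Two questions remain open. Our proof gives no explicit bound on the period, so it establishes computability but not efficiency. Also, outside the two classes of Corollary 1, we have not determined whether $v_H$ always converges, or whether finite controllers always approach the optimum exactly. Theorem 3 shows that either failure would have size at most $n\varepsilon\tau$.

## References

[1] A. Asadi, K. Chatterjee and D. Lurie. The complexity of approximating the value in revealing POMDPs with long–run average objectives. arXiv:2609.01099, 2026.

[2] C. Baier and J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

[3] D. S. Bernstein, C. Amato, E. A. Hansen and S. Zilberstein. Policy iteration for decentralized control of Markov decision processes. *Journal of Artificial Intelligence Research*, 34, 2009.

[4] D. S. Bernstein, R. Givan, N. Immerman and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27, 2002.

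[5] A. C. Chapman, S. A. Williamson and N. R. Jennings. Filtered fictitious play for perturbed observation potential games and decentralised POMDPs. *UAI*, 2011. arXiv:1202.3705.

[6] K. Chatterjee, D. Lurie, R. Saona and B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.

[7] K. Chatterjee, R. Saona and B. Ziliotto. Finite–memory strategies in POMDPs with long–run average objectives. *Mathematics of Operations Research*, 47, 2022.

[8] A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.

[9] L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

[10] N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez and P. Vandenhove. Approximating the reachability value of posterior–deterministic POMDPs. arXiv:2602.07473, 2026.

[11] N. Fijalkow, H. Gimbert and Y. Oualhadj. Deciding the value 1 problem for probabilistic leaktight automata. *LICS*, 2012.

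[12] N. Golowich, A. Moitra and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[13] D. Lind and B. Marcus. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.

[14] X. Liu and K. Zhang. Partially observable multi–agent reinforcement learning with information sharing. arXiv:2308.08705, 2023.

[15] O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

[16] M. Petrik and S. Zilberstein. Average–reward decentralized Markov decision processes. *IJCAI*, 2007.

[17] A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. *FOCS*, 1990.

[18] D. Rosenberg, E. Solan and N. Vieille. Blackwell optimality in Markov decision processes with partial observation. *Annals of Statistics*, 30, 2002.

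[19] A. Rubinstein. The electronic mail game: strategic behavior under "almost common knowledge". *American Economic Review*, 79, 1989.

[20] S. Schewe. Distributed synthesis is simply undecidable. *Information Processing Letters*, 114, 2014.

[21] X. Venel and B. Ziliotto. Strong uniform value in gambling houses and partially observable Markov decision processes. *SIAM Journal on Control and Optimization*, 54, 2016.
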